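# A Short Proof for Single-Sink Buy-at-Bulk

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single-sink buy-at-bulk network design, cables of several types must be bought on the edges of an undirected graph, as cheaply as possible, so that all sources can send their demands to one sink. A demand may be split among several paths. Grandoni and Italiano gave a randomized 24.92 approximation for this problem. We prove their theorem by a short argument, with expected ratio 70/3 < 23.34. The algorithm needs only shortest paths, minimum spanning trees and minimum-cost circulations. If the spanning trees are replaced by 1.39-approximate Steiner trees, the same proof gives 20.29.

## 1 Introduction

Suppose that many offices must be wired to one data center. Cables come in a few sizes, and a large cable is a bargain only when it is well filled. The designer must therefore balance short routes against detours that let traffic share a cable.

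This is the *Single-Sink Buy-at-Bulk* problem (SSBB). The input is a connected undirected graph $G=(V,E)$ with lengths $c(e)\ge 0$, a sink $r$, and a set $D\subseteq V\setminus\{r\}$ of sources with demands $d(v)$. There are $k$ cable types. Type $s$ has capacity $\mu_s$ and price $\sigma_s$ per unit length, and we write $\delta_s=\sigma_s/\mu_s$. Any number of cables may be placed on an edge, and their capacities add up. We look for a cheapest installation that carries all demands to $r$ at once. As in [5], demands may be split.

Guha, Meyerson, and Munagala [7] found the first constant approximation. The constant was lowered by Talwar [14], by Gupta et al. [8,9], and by Jothi and Raghavachari [11]. Grandoni and Italiano [5] reached 24.92, and Grandoni and Rothvoß [6] then obtained 20.41 with the additional technique of core detouring.

We give a simpler proof of the theorem of [5], with ratio 70/3. The algorithms of [5,8,9] keep the demand in full cable loads and preserve its expected amount at every node. To maintain these invariants, each round collects the demand, aggregates it at random along a tree, and redistributes it at random. The ratio 24.92 then comes from six bounds, two tuned parameters, and a 1.55-approximation for Steiner tree.

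Two observations remove this machinery.

- No invariant is needed. We fix nested random samples of the sources in advance and ship each demand through its nearest node in every sample. One rounding of a circulation packs the shipments of a round into full cables, at the extra price of one cable along a tree. The amount delivered to each node is unchanged, so the rounds do not affect one another.
- The cable types can be selected greedily by the product $\sigma_s\delta_s$. A single inequality then covers every type, selected or not.

**Related Work.** The sampling estimates in Lemma 2 are essentially the rent-or-buy analysis of Gupta et al. [8,9]. We reprove them by a nearest-neighbor charging of the kind used by Shmoys and Talwar [13]. The sum of minima in Lemma 3 follows the accounting of [5,9].

Lemma 1 extends the single-cable bound of Hassin, Ravi, and Salman [10] to shipments with different destinations, and it replaces the tree aggregation of [9]. Its tool, flow integrality, is standard. Writing the total shipment as a telescoping sum over scales was suggested by the fundamental lemma of real interpolation [2, Section 3.3].

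The closest construction is that of Goel and Post [4], who join rent-or-buy solutions at different scales by light approximate shortest-path trees. They too bound the movement between layers by a detour through the original source. Their tree serves all concave cost functions simultaneously, with the larger ratio 47.45. Zhao and Xiao [15] combine that construction with sampling for a facility location generalization.

**Preliminaries.** Demands, capacities and prices are positive integers, written in binary. (A type of capacity zero is useless, and otherwise a price of zero makes the problem trivial.) We do not need to assume economies of scale. Since a cable can be laid along a shortest path, we replace $G$ by its metric closure. We write $c(u,v)$ for distances and $c(v,X)=\min_{u\in X}c(u,v)$.

Fix an optimal solution, of cost $OPT$. Let $f_e$ be the total flow it sends over edge $e$, and let $L_s$ be the total length of its cables of type $s$. These cables cost $OPT(s)=\sigma_sL_s$.

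For a node set $X\ni r$, let $\mathrm{st}(X)$ be the minimum length of a tree containing $X$. Doubling this tree and shortcutting gives a tour of $X$ of length at most $2\,\mathrm{st}(X)$. Hence a minimum spanning tree of $X$ has length at most $2\,\mathrm{st}(X)$. Charging each node to the tour edge that leaves it also gives

$$\sum_{v\in X\setminus\{r\}}c(v,X\setminus\{v\})\le 2\,\mathrm{st}(X).\tag{1}$$

The *effect* of a flow is the vector of its net outflows at the nodes, and a *circulation* is a flow with zero effect. A negative value on an arc means flow against its direction. Besides path decomposition, we use the integrality theorem [1]: if some circulation satisfies given integer lower and upper bounds on the arcs, then a cheapest such circulation can be chosen integral, and it can be found in polynomial time.

Section 2 presents the algorithm and bounds its cost for any well-separated choice of cable types. Section 3 makes the choice and proves the theorem.

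## 2 The Algorithm

We start with the step that turns shipments into cables. A *shipment* sends some amount directly from one node to another. Its *volume* is the amount times the distance.

**Lemma 1.** *Let $T$ be a tree, and consider shipments of total volume $W$ between nodes of $T$. For any type $s$, one can find in polynomial time an installation of type-$s$ cables, of cost at most*
$$\sigma_s\,c(T)+\delta_sW,$$
*that supports a flow with the same effect as the shipments.*

*Proof.* Form a directed multigraph with one arc for each shipment, of cost equal to its length, and one arbitrarily oriented arc for each edge of $T$, of cost zero. Let $x$ be the given flow on the shipment arcs. Let $y$ be the flow on the tree arcs that returns every shipment to its origin. Then $x+y$ is a circulation of cost $W$.

Bound each arc below and above by rounding its value down and up to a multiple of $\mu_s$. The integrality theorem, applied in units of $\mu_s$, gives a circulation $x'+y'$ within these bounds, of cost at most $W$, whose values are multiples of $\mu_s$. Here $x'\ge0$ is its part on the shipment arcs and $y'$ its part on the tree arcs.

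The flow $x'+(y'-y)$ differs from $x$ by the circulation $(x'+y')-(x+y)$, so it has the required effect. We carry $x'$ in completely filled cables, which cost at most $\delta_sW$. Since $|y'-y|\le\mu_s$ on every tree arc, one more cable on each edge of $T$ carries the rest. □

The algorithm first selects some cable types, by the rule of Section 3. Renumber the types so that the selected ones are $1,\dots,m$. For now we only assume that

$$\sigma_{t+1}\ge3\sigma_t\quad\text{and}\quad\delta_{t+1}\le\delta_t/3\qquad(1\le t<m).\tag{2}$$

Three steps follow.

**Sampling step.** Each source $v$ draws an independent uniform number $\theta_v\in[0,1]$. Let $D_0=D\cup\{r\}$ and $D_m=\{r\}$. For $1\le t<m$, let
$$p_t=\delta_t/\sigma_{t+1},\qquad D_t=\{r\}\cup\{v\in D:\theta_v\le p_t\,d(v)\}.$$
The rates $p_t$ decrease, so $D_0\supseteq D_1\supseteq\dots\supseteq D_m$.

**Connection step.** For $0\le t<m$, compute a minimum spanning tree $T_t$ of $D_t$. For each source $v$, let $\pi_0(v)=v$, and for $1\le t\le m$ let $\pi_t(v)$ be a node of $D_t$ nearest to $v$.

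**Installation step.** In round $t=1,\dots,m$, ship $d(v)$ units from $\pi_{t-1}(v)$ to $\pi_t(v)$, for every source $v$. Install the cables that Lemma 1 gives for these shipments, with tree $T_{t-1}$ and type $t$.

Lemma 1 applies because $D_t\subseteq D_{t-1}$. The effects of the rounds add up to that of moving $d(v)$ units from each source $v$ to $\pi_m(v)=r$. By path decomposition, the installed cables are therefore a feasible solution. There are at most $k$ rounds, and each takes polynomial time.

To bound the cost, we first look at one sample.

**Lemma 2.** *Let $p>0$. Let $X$ contain $r$, and contain each source $v$ independently with probability $q_v=\min\{1,p\,d(v)\}$. Then*
$$\mathbb E[\mathrm{st}(X)]\le\sum_{s=1}^kL_s\min\{1,p\mu_s\}
\qquad\text{and}\qquad
\mathbb E\Big[\sum_{v\in D}d(v)\,c(v,X)\Big]\le\frac2p\,\mathbb E[\mathrm{st}(X)].$$

*Proof.* Independently of $X$, let each source choose one of its paths in the optimal routing, with probability proportional to the flow on that path. The paths chosen by the sampled sources connect $X$. By the union bound, they use edge $e$ with probability at most $\min\{1,pf_e\}$. The cables on $e$ in the optimal solution have total capacity at least $f_e$, so this probability is at most the sum of $\min\{1,p\mu_s\}$ over those cables. Multiplying by $c(e)$ and summing over $e$ proves the first inequality.

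For the second, note that $Z_v=c(v,X\setminus\{v\})$ is independent of the event $v\in X$. Also $(1-q_v)d(v)\le q_v/p$, because either $q_v=1$ or $d(v)=q_v/p$. Hence
$$\mathbb E[d(v)\,c(v,X)]=(1-q_v)\,d(v)\,\mathbb E[Z_v]\le\frac{q_v}{p}\,\mathbb E[Z_v]=\frac1p\,\mathbb E[\mathbf 1_{v\in X}Z_v].$$
Sum over $v\in D$ and apply (1). □

**Lemma 3.** *If the selected types satisfy (2), the cost $APX$ of the computed solution satisfies*
$$\mathbb E[APX]\le\Big(2+\frac83\Big)\sum_{s=1}^k\gamma(s)\,OPT(s),$$
*where*
$$\gamma(s)=\frac{\sigma_1}{\sigma_s}+\sum_{t=1}^{m-1}\min\Big\{\frac{\sigma_{t+1}}{\sigma_s},\frac{\delta_t}{\delta_s}\Big\}+\frac{\delta_m}{\delta_s}.\tag{3}$$

*Proof.* Let $R_t=\sum_{v\in D}d(v)\,c(v,D_t)$, so that $R_0=0$. By the triangle inequality through each source, the shipments of round $t$ have volume at most $R_{t-1}+R_t$. Lemma 1, together with $c(T_t)\le2\,\mathrm{st}(D_t)$ and $\delta_t+\delta_{t+1}\le\frac43\delta_t$, gives
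$$APX\le\sum_{t=1}^m\big(\sigma_t\,c(T_{t-1})+\delta_t(R_{t-1}+R_t)\big)
\le2\sum_{t=0}^{m-1}\sigma_{t+1}\,\mathrm{st}(D_t)+\frac43\sum_{t=1}^m\delta_tR_t.\tag{4}$$

For $1\le t<m$, Lemma 2 with $p=\delta_t/\sigma_{t+1}$ yields
$$\mathbb E[\sigma_{t+1}\,\mathrm{st}(D_t)]\le\sum_s\min\Big\{\frac{\sigma_{t+1}}{\sigma_s},\frac{\delta_t}{\delta_s}\Big\}OPT(s),
\qquad
\mathbb E[\delta_tR_t]\le2\,\mathbb E[\sigma_{t+1}\,\mathrm{st}(D_t)].$$

Two terms remain. The optimal solution connects $D_0$, so $\mathrm{st}(D_0)\le\sum_sL_s$. It also takes every demand to $r$, so $R_m\le\sum_ec(e)f_e\le\sum_s\mu_sL_s$. Therefore
$$\sigma_1\,\mathrm{st}(D_0)\le\sum_s\frac{\sigma_1}{\sigma_s}OPT(s),
\qquad
\delta_mR_m\le\sum_s\frac{\delta_m}{\delta_s}OPT(s).$$

With $A=\sum_s\gamma(s)\,OPT(s)$, the two sums on the right of (4) thus have expectations at most $A$ and $2A$. Hence $\mathbb E[APX]\le2A+\frac83A$. □

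## 3 A Greedy Cable-Selection Rule

The selected types must be far apart, as in (2). To keep $\gamma(s)$ small, every type $s$ also needs a selected substitute that is not much worse in either $\sigma$ or $\delta$. The following rule achieves both.

**Greedy cable selection rule:** *While types remain, select a remaining type $j$ with the smallest product $\sigma_j\delta_j$. Then remove every remaining type $s$, including $j$ itself, such that*
$$\sigma_j\le3\sigma_s\quad\text{and}\quad\delta_j\le3\delta_s.$$
*At the end, number the selected types $1,\dots,m$ by increasing $\sigma$.*

**Theorem 1.** *With the greedy rule, the algorithm of Section 2 is a randomized polynomial-time algorithm for SSBB with splittable demands, of expected cost at most $\frac{70}{3}\,OPT$. In particular, it is a 24.92 approximation algorithm.*

*Proof.* Suppose that type $s$ survives the step in which $j$ is selected. Then $\sigma_s<\sigma_j/3$ or $\delta_s<\delta_j/3$. Since $\sigma_s\delta_s\ge\sigma_j\delta_j$, the former implies $\delta_s>3\delta_j$ and the latter implies $\sigma_s>3\sigma_j$. So any two selected types differ by a factor of more than 3 in both $\sigma$ and $\delta$, in opposite directions. This proves (2).

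Now take any type $s$, and let $j\in\{1,\dots,m\}$ be the type whose selection removed it. Put $a=\sigma_j/\sigma_s$ and $b=\delta_j/\delta_s$. The rule guarantees $a\le3$, $b\le3$ and $ab\le1$. Expanding $(3-a)(3-b)\ge0$ gives
$$3(a+b)\le9+ab\le10.$$
In (3), bound the minimum by its first entry for $t<j$ and by its second entry for $t\ge j$. By (2),
$$\gamma(s)\le\sum_{t=1}^{j}\frac{\sigma_t}{\sigma_s}+\sum_{t=j}^{m}\frac{\delta_t}{\delta_s}
\le(a+b)\Big(1+\frac13+\frac19+\cdots\Big)=\frac32(a+b)\le5.$$
Lemma 3 now gives $\mathbb E[APX]\le5\,(2+\frac83)\,OPT=\frac{70}{3}\,OPT$. □

**Remark 1.** The flow constructed is integral. When all demands equal one, which is the normalization used in [5], each source can therefore be routed on a single path.

### 3.1 Using Shorter Trees

Theorem 1 needs nothing better than spanning trees. Shorter trees lower the constant.

**Theorem 2.** *If Steiner tree has a polynomial-time algorithm with (expected) approximation ratio $\rho_{st}$, then SSBB with splittable demands has a randomized polynomial-time algorithm with expected ratio $5\rho_{st}+40/3$.*

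*Proof.* Let $T_t$ be the tree that the given algorithm computes for the terminals $D_t$. Lemma 1 allows $T_t$ to contain further nodes. After taking expectations, the coefficient 2 of the first sum on the right of (4) becomes $\rho_{st}$, and nothing else changes. The ratio is $5(\rho_{st}+\frac83)$. □

The value $\rho_{st}=1.55$ used in [5] gives a ratio below 21.09. Byrka et al. [3] achieve $\rho_{st}=\ln4+\varepsilon<1.39$, which gives a ratio below 20.29, slightly under the 20.41 of [6]. The value $\rho_{st}=1.288$ from the recent preprint [12] gives a ratio below 19.78. The bounds of [5,6] also improve as $\rho_{st}$ decreases.
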